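# Quantum Hamiltonian Descent for Non-smooth Optimization: Accelerated Rates with a Constant Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Hamiltonian Descent (QHD) minimizes a function by using it as the potential of a Schrödinger equation. Leng et al. proved convergence theorems for continuous-time QHD on non-smooth objectives. From numerical experiments, they predicted that its constant-step discretization reaches accuracy $\epsilon$ in $O(\epsilon^{-3/2})$ iterations on convex problems and $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations on strongly convex ones. We strengthen their theorems in two ways. First, we improve the strongly convex rate from $e^{-\sqrt\mu t}$ to $e^{-4\sqrt\mu t/3}$ and show that this exponent is sharp. Second, we prove that the discrete-time algorithm inherits the continuous-time rates, with any prescribed probability, if the spacing and offset of its time grid are drawn once at random. For Lipschitz convex objectives on $\mathbb R^d$ this gives $O((d/\epsilon)^{3/2})$ iterations. This matches the predicted exponent and improves the known query bound $\widetilde O(d^{3/2}\epsilon^{-2})$ for QHD. For strongly convex objectives we obtain $O(d^{3/2}\epsilon^{-3/4}\log\epsilon^{-1})$ iterations, a better exponent than predicted.

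## 1 Introduction

Objectives built from maxima, absolute values or norms are usually not differentiable at their minimizers. We consider the problem
$$f^*=\min_{x\in\mathbb R^d}f(x),$$
where $f$ is locally Lipschitz and attains its minimum at $x^*$. The subgradient method finds an $\epsilon$-optimal point in $O(\epsilon^{-2})$ iterations for convex $f$, and in $O(1/(\mu\epsilon))$ iterations for $\mu$-strongly convex $f$.

Quantum Hamiltonian Descent [2] is a quantization of accelerated gradient flow that uses only function values. Leng, Zheng, Jia, Fan, Zhao, Peng and Wu [1] extended its convergence theory to non-smooth objectives. Their theorems give the rate $O(t^{-2})$ in the convex case and finite-time global convergence in the non-convex case. In the strongly convex case they state the rate $O(e^{-\sqrt\mu t})$, and their argument yields the exponent $\sqrt\mu/4$.

These theorems concern a differential equation. The iterative algorithm of [1], discrete-time QHD, alternates potential and kinetic evolutions with a constant step size $h$. Experiments in [1] suggest that after $k$ iterations its optimality gap is of order $(kh)^{-2}+h$ for convex $f$, and $e^{-\sqrt\mu kh}+h$ for strongly convex $f$. Proving such rates is the first open problem listed there. To our knowledge, the best rigorous cost bound for QHD on general Lipschitz convex functions is $\widetilde O(d^{3/2}\epsilon^{-2})$ queries, due to Chakrabarti et al. [3].

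**Our results.**

- We prove the rate $e^{-4\sqrt\mu t/3}$ for the strongly convex dynamics of [1], and show that no larger exponent is possible (Theorem 1).
- We extend all three convergence theorems of [1] to discrete time (Theorem 4). The continuous-time rates persist until the gap is $O(h)$ for convex $f$, and $O(h^{4/3})$ for strongly convex $f$.
- We derive iteration bounds with explicit dependence on all problem parameters (Corollary 5).

The schedules and the update rule are those of [1]. We only require that $h$ be drawn from an interval $[h_0/2,h_0]$ and that the grid be shifted by a random fraction of one step. The discrete-time guarantees for a single run hold in probability.

| Class | Quantity | Earlier work | This paper |
|---|---|---|---|
| Strongly convex | Continuous-time rate | $e^{-\sqrt\mu t}$ [1] | $e^{-4\sqrt\mu t/3}$, sharp |
| Strongly convex | Iterations | $\epsilon^{-1}\log\epsilon^{-1}$, numerical [1] | $d^{3/2}\epsilon^{-3/4}\log\epsilon^{-1}$ |
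| Convex | Iterations or queries | $\epsilon^{-3/2}$, numerical [1]; $\widetilde O(d^{3/2}\epsilon^{-2})$ [3] | $d^{3/2}\epsilon^{-3/2}$ |

*Table 1: Upper bounds for QHD on non-smooth objectives.*

**Technical summary.** The usual second-order splitting estimates need derivatives that $f$ does not have. A kink also couples low energies to high ones, which can resonate with the time step. We avoid estimating these resonances individually. The kinetic and potential operators are nonnegative, so the algorithm extends to complex parameters as a contraction. Its loss of fidelity is then a nonnegative harmonic function, whose mean over real parameters is controlled by one value at a complex parameter.

We use this principle twice. A very small complex dilation of time makes the iterates depend smoothly on the position of the grid. This lets us replace the iteration by a differential equation generated by the Cayley transform of one step. That equation stays dissipative when $h$ is rotated through a fixed angle, and at the rotated step an energy estimate suffices.

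**Organization.** Section 2 discusses related work, and Section 3 fixes the setting. Sections 4 and 5 treat continuous and discrete time. Appendix A contains the regularity estimates.

## 2 Related work

**Quantum dynamics for optimization.** Chakrabarti et al. [3] analyze a digital simulation of QHD that tolerates oracle noise. They observe that changing the schedule produces arbitrarily fast continuous-time rates, so an exponent such as ours refers to a fixed Hamiltonian. Extensions to manifolds appear in [4], and structured non-convex problems are treated in [5]. Bharadwaj, Luo and Zhou [6] study alternating circuits with freely chosen angles, with guarantees for quadratics and other structured families.

**Convex optimization.** The Lyapunov function of Theorem 2 is that of [1], and goes back to Su, Boyd and Candès [7]. The one in Theorem 1 adapts the heavy-ball analysis of Aujol, Dossal and Rondepierre [8], where a decay rate of two thirds of the friction appears. Quantum algorithms unrelated to QHD solve Lipschitz convex problems with $\widetilde O(d)$ evaluations [9, 10] or with $\widetilde O(\epsilon^{-2})$ evaluations [11]. The latter exponent is optimal in high dimension [12].

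**Product formulas.** Deterministic splitting bounds for unbounded operators are given in [13, 14, 15]. Resonances have been avoided by excluding exceptional step sizes [16] and by randomizing the scheme [17]. Continuing a product formula to complex parameters goes back to Nelson [18]. It was used in [19, 20] to prove time-averaged convergence for nonnegative, time-independent generators. Our argument is a quantitative, time-dependent development of that idea. The dissipativity in Lemma 8 is an operator analogue of Foster's reactance theorem [21].

## 3 An Overview of Quantum Hamiltonian Descent

Put $V=f-f^*$. We assume that, for some $G,L\ge0$,
$$|\nabla f|^2\le G^2+LV\quad\text{almost everywhere.}\tag{3.1}$$
This covers $G$-Lipschitz functions, with $L=0$. It also covers strongly convex functions whose gradient grows at most linearly.

Continuous-time QHD is the equation
$$i\partial_t\Psi=H(t)\Psi,\qquad H=A+B,\qquad A(t)=-\frac{\Delta}{2\lambda(t)},\qquad B(t)=\lambda(t)V,\tag{3.2}$$
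with $\Psi(T_0)=\Psi_0$. Using $f$ in place of $V$ changes only a global phase. The three variants of [1] are:

- **QHD-SC:** $\lambda=\alpha e^{2\sqrt\mu t}$ and $T_0=0$, for $\mu$-strongly convex $f$.
- **QHD-C:** $\lambda=\alpha t^3$ and $T_0>0$, for convex $f$.
- **QHD-NC:** $\lambda=\alpha t^{1/3}$ and $T_0>0$, for Lipschitz $f$ on $[-1,1]^d$ with Dirichlet boundary conditions.

Here $\alpha>0$ is arbitrary; [1] takes $\alpha=1$ in the first two cases. Define the time scale $\ell(t)=1/(16\sqrt\mu)$ for QHD-SC and $\ell(t)=t/32$ otherwise. For each $a\ge T_0$, the function $\log\lambda$ is holomorphic on the complex disc $|t-a|\le4\ell(a)$, and there
$$|(\log\lambda)'(t)|\le\frac1{8\ell(a)}.\tag{3.3}$$

The initial state is a unit vector in $\mathcal D=D(\Delta)\cap D(V)$ with $|x|\Psi_0\in L^2$. Appendix A shows that (3.2) has a unitary propagator $U(t,s)$ that preserves $\mathcal D$. Let $X_t$ have density $|\Psi(t)|^2$, write $\langle O\rangle_t=\langle\Psi(t),O\Psi(t)\rangle$, and set
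$$E(t)=\langle H(t)\rangle_t/\lambda(t)\ \ge\ \mathbb E f(X_t)-f^*.$$

Inner products are antilinear in the first argument. The symbols $\lesssim$ and $\asymp$ hide absolute constants, independent of $d$, $f$ and the schedule.

## 4 Continuous-time QHD for Non-Smooth Optimization

In this section we translate $x^*$ to the origin. Put $\gamma=\dot\lambda/\lambda$ and
$$F=\langle V\rangle_t,\qquad P=\frac{\|\nabla\Psi\|^2}{\lambda^2},\qquad M=\langle|x|^2\rangle_t,\qquad J=\frac1\lambda\operatorname{Im}\int\overline\Psi\,x\cdot\nabla\Psi .$$
Then $E=F+P/2$ and $J^2\le MP$. Lemma 3 below justifies the identities
$$\dot E=-\gamma P,\qquad\dot M=2J,\qquad\dot J=P-\gamma J-\langle x\cdot\nabla f\rangle_t.\tag{4.1}$$

### 4.1 Case I: strongly convex objectives

**Theorem 1.** *QHD-SC satisfies*
$$\mathbb Ef(X_t)-f^*\le E(t)\le132\,E(0)\,e^{-4\sqrt\mu t/3}.$$
*The exponent is sharp. For $f(x)=|x|+\frac\mu2|x|^2$, in every dimension and for every initial state,*
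$$\limsup_{t\to\infty}e^{4\sqrt\mu t/3}\big(\mathbb Ef(X_t)-f^*\big)>0 .$$

*Proof.* Let $\nu=4\sqrt\mu/3$, so that $\gamma=3\nu/2$, and define
$$\mathcal E=E+\nu J+\tfrac{\nu^2}4M .$$
Strong convexity gives $\langle x\cdot\nabla f\rangle_t\ge F+\frac\mu2M$ and $M\le2F/\mu$. By (4.1),
$$\dot{\mathcal E}+\nu\mathcal E=\nu\Big(F-\langle x\cdot\nabla f\rangle_t+\tfrac{\nu^2}4M\Big)\le\nu\mu\Big(\tfrac49-\tfrac12\Big)M\le0 .$$

To compare $\mathcal E$ with $E$, note that $\nu^2M\le\frac{32}9F$. The inequality $\nu|J|\le\frac{16}{33}P+\frac{33}{64}\nu^2M$ gives $\mathcal E\ge P/66+F/18\ge E/33$. The inequality $\nu|J|\le\frac12(P+\nu^2M)$ gives $\mathcal E\le4E$. Grönwall's inequality now proves the upper bound.

For the example, let $e_d>0$ be the lowest eigenvalue of $-\Delta/2+|x|$. Rescaling $x$ shows that $E\ge e_d\lambda^{-2/3}$. Since $x\cdot\nabla f\le2f$,
$$(\lambda J)'\ge\lambda(P-2F)=\lambda(2E-4F).$$
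Suppose that $F=o(\lambda^{-2/3})$. Then $(\lambda J)'\ge e_d\lambda^{1/3}$ for large $t$, so $\dot M=2J$ is eventually positive. This contradicts $0<M\le2F/\mu\to0$. ∎

### 4.2 Case II: convex objectives

The discrete analysis needs the $t^{-2}$ bound of [1] for the total energy, including its kinetic part.

**Theorem 2.** *QHD-C satisfies $E(t)\le\big(8T_0^2E(T_0)+20M(T_0)\big)/t^2$.*

*Proof.* Let $\mathcal E=t^2E+2tJ+2M$ and $\mathcal E_0=\mathcal E(T_0)$. Since $2t|J|\le t^2P/2+2M$, we have
$$0\le\mathcal E_0\le2T_0^2E(T_0)+4M(T_0).$$
By (4.1) and convexity, $\dot{\mathcal E}=2t(F-\langle x\cdot\nabla f\rangle_t)\le0$. Hence $(t^2M)'=t(2M+2tJ)\le t\mathcal E_0$, which gives $M\le M(T_0)+\mathcal E_0/2$. Finally, $2t|J|\le t^2E/2+4M$ implies
$$t^2E\le2\mathcal E_0+4M\le4\mathcal E_0+4M(T_0).\qquad∎$$

**Lemma 3.** *The identities (4.1) hold on $\mathbb R^d$. The first also holds on the box.*

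*Proof.* The solution is $C^1$ in $L^2$ and continuous in $\mathcal D$. The contribution of $\dot\Psi$ to $\dot E$ is $2\lambda^{-1}\operatorname{Re}\langle-iH\Psi,H\Psi\rangle=0$. Thus $\dot E=\langle\partial_t(H/\lambda)\rangle_t=-\gamma P$.

For $w_n=|x|^2/(1+|x|^2/n^2)$, put $I_n=\operatorname{Im}\int\overline\Psi\,\nabla w_n\cdot\nabla\Psi$. Then
$$\frac{d}{dt}\langle w_n\rangle_t=\frac{I_n}\lambda,\qquad
\dot I_n=\frac1\lambda\int\Big(\nabla\overline\Psi\cdot\nabla^2w_n\nabla\Psi-\tfrac14\Delta^2w_n\,|\Psi|^2\Big)-\lambda\langle\nabla w_n\cdot\nabla f\rangle_t .$$
After substituting $\dot\Psi=-iH\Psi$, these are identities between continuous quadratic forms on $\mathcal D$. They hold on the core $C_c^\infty$ by integration by parts.

Since $|\nabla w_n|\le2\sqrt{w_n}$, the first identity bounds $\langle w_n\rangle_t$ on compact time intervals, uniformly in $n$. So $M$ is locally bounded. Moreover, $\nabla^2w_n\to2I$ boundedly, $\Delta^2w_n\to0$ uniformly, and $|x||\nabla f|\le|x|^2+G^2+LV$. Dominated convergence in the time-integrated identities gives (4.1). ∎

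## 5 Discrete-time QHD for Non-Smooth Optimization

### 5.1 Quantum algorithm and complexity analysis

**Algorithm 1 (discrete-time QHD).** The inputs are a schedule $\lambda$, times $T_0<T$, a step scale $h_0>0$ and a state $\Psi_0$.

1. Draw $h\in[h_0/2,h_0]$ and $\theta\in[0,1)$ uniformly and independently. Set $t_k=T_0+(k-\theta)h$ and $K=\lfloor(T-T_0)/h+\theta\rfloor$.
2. For $k=1,\dots,K$, set $\Psi_k=e^{-ihA(t_k)}e^{-ihB(t_k)}\Psi_{k-1}$.
3. Measure the position in the state $\Psi_K$ and return the outcome $Y$.

Each iteration makes one phase query to $f$. Probabilities below refer to $h$, $\theta$ and the measurement.

**Theorem 4.** *Fix $f$, the schedule, $T_0$, $\Psi_0$ and $\delta\in(0,1)$. There are constants $c,C>0$, independent of $T$ and $h_0$, with the following properties.*

1. *For QHD-SC with $h_0\le ce^{-\sqrt\mu T}$, we have $f(Y)-f^*\le Ce^{-4\sqrt\mu T/3}$ with probability at least $1-\delta$.*
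2. *For QHD-C with $h_0\le cT^{-2}$, we have $f(Y)-f^*\le CT^{-2}$ with probability at least $1-\delta$.*
3. *For QHD-NC with $h_0\le cT^{-1}$, the laws of $Y$ and $X_T$ are within total variation distance $\delta$.*

For a given small $h_0$, stop at $T$ or at the largest time the theorem permits, whichever comes first. With probability at least $1-\delta$, the gaps in the first two cases are then
$$O\big(e^{-4\sqrt\mu T/3}+h^{4/3}\big)\qquad\text{and}\qquad O\big(T^{-2}+h\big).$$
The second expression is the law observed in [1]. Part 3 carries the non-convex theorem of [1] over to Algorithm 1, with an additional expected gap of at most $\delta\max V$.

**Corollary 5.** *Suppose that $|x^*|\le R$, put $\bar G=G+LR$, and let $0<\epsilon\le\bar GR$. With a Gaussian initial state and parameters depending only on $d,G,L,R,\epsilon$ (and $\mu$), Algorithm 1 returns an $\epsilon$-optimal point with probability at least $2/3$. The number of iterations satisfies*
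$$K\lesssim\Big(\frac{d\bar GR}\epsilon\Big)^{3/2}\quad\text{for convex }f,$$
$$K\lesssim d^{3/2}\Big(\frac{\bar G^2}{\mu\epsilon}\Big)^{3/4}\log\frac{2\bar GR}\epsilon\quad\text{for $\mu$-strongly convex }f.$$

Both results follow from a comparison theorem that does not use convexity. It is proved in Section 5.2.

**Theorem 6.** *Let $\Lambda$ be a function on $[T_0,T]$ such that $\Lambda^3/\lambda$ is nondecreasing and*
$$\Lambda(t)\ge\max\Big\{\lambda(t)E(t),\ (G^2\lambda(t))^{1/3},\ \sqrt L,\ 1/\ell(t)\Big\}.\tag{5.1}$$
*Then*
$$\mathbb E_{h,\theta}\|\Psi_K-\Psi(T)\|^2\lesssim\big(h_0^2\,\ell(T)\,\Lambda(T)^3\big)^{1/7}.$$

*Proof of Theorem 4.* In the first two cases, Theorems 1 and 2 give $E=O(\lambda^{-2/3})$. So (5.1) holds for all $t\ge T_0$ with $\Lambda=\Theta\lambda^{1/3}$ and a large constant $\Theta$. In the third case $E$ is nonincreasing by Lemma 3, and we take $\Lambda=\Theta\lambda$.

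In the three cases, $\ell(T)\Lambda(T)^3$ is a constant multiple of $e^{2\sqrt\mu T}$, $T^4$ and $T^2$, respectively. The total variation distance between the position distributions of two unit vectors is at most their $L^2$ distance. For small $c$, Theorem 6 therefore puts the laws of $Y$ and $X_T$ within distance $\delta/2$. Finally, Markov's inequality gives $f(X_T)-f^*\le2E(T)/\delta$ with probability at least $1-\delta/2$. ∎

*Proof of Corollary 5.* Write $r=|x-x^*|$. Then $V\le Gr+Lr^2/4$. This is immediate if $L=0$, and otherwise holds because $\sqrt{G^2+LV}$ is $L/2$-Lipschitz. In particular, $L\ge2\mu$ in the strongly convex case.

Let $\Psi_0$ be the positive square root of the density of $\mathcal N(0,R^2I/d)$, so that $\|\nabla\Psi_0\|=d/(2R)$. Take $T_0=\sqrt{R/\bar G}$ for QHD-C. In both cases, choose $\alpha$ so that
$$\lambda_0:=\lambda(T_0)=d\,\bar G^{-1/2}R^{-3/2}.$$
Then $\langle r^2\rangle_{T_0}\le2R^2$ and $E(T_0)\le2\bar GR$. Theorems 1 and 2 give $E(t)\lesssim\bar GR\,(\lambda_0/\lambda(t))^{2/3}$. Hence (5.1) holds with
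$$\Lambda(t)=C_1d\sqrt{\bar G/R}\,\big(\lambda(t)/\lambda_0\big)^{1/3}$$
for a large absolute constant $C_1$.

Choose $T$ so that $(\lambda(T)/\lambda_0)^{2/3}$ is a large absolute multiple of $\bar GR/\epsilon$. Then $E(T)\le\epsilon/6$ and $\Lambda(T)\asymp d\bar G/\sqrt\epsilon$. Let $h_0$ be a small absolute multiple of $(\ell(T)\Lambda(T)^3)^{-1/2}$. Theorem 6 and Markov's inequality bound the failure probability by $1/6+1/6$, and
$$K\le1+\frac{2T}{h_0}\lesssim\frac T{\ell(T)}\big(\ell(T)\Lambda(T)\big)^{3/2}.$$
For QHD-C, $\ell(T)\asymp T\asymp R/\sqrt\epsilon$. For QHD-SC, $\ell\asymp\mu^{-1/2}$ and $T/\ell\asymp\log(2\bar GR/\epsilon)$. Substitution gives the two bounds. ∎

### 5.2 Convergence analysis

We first state the estimate on an interval where $\lambda$ changes by a bounded factor. Fix $a\ge T_0$, $\ell=\ell(a)$, $b\in(a,a+\ell]$ and $\theta\in[0,1)$. In this subsection, write $t_m=a+(m-\theta)h$ and
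$$\Pi_h=\prod_{m\ge1:\ t_m\le b}e^{-ihA(t_m)}e^{-ihB(t_m)},$$
with later times to the left.

**Proposition 7.** *Let $\phi\in\mathcal D$ be a unit vector, and suppose that*
$$\Lambda\ge\max\big\{\langle\phi,H(a)\phi\rangle,\ (G^2\lambda(a))^{1/3},\ \sqrt L,\ 1/\ell\big\}.$$
*Then*
$$\frac1{h_0}\int_{h_0/2}^{h_0}\|\Pi_h\phi-U(b,a)\phi\|^2\,dh\lesssim\rho:=(h_0^2\ell\Lambda^3)^{1/7}.$$

*Proof of Theorem 6.* Put $a_0=T_0$ and $a_{j+1}=\min\{a_j+\ell(a_j),T\}$, stopping at $a_n=T$. Let $\Pi^{(j)}$ be the product of the steps of Algorithm 1 whose times lie in $(a_j,a_{j+1}]$. By unitarity,
$$\|\Psi_K-\Psi(T)\|\le\sum_{j<n}\|\Pi^{(j)}\Psi(a_j)-\Psi(a_{j+1})\|.$$

Given $h$, the offset of the grid relative to $a_j$ is uniform, and $\Psi(a_j)$ is deterministic. By Proposition 7, the mean square of the $j$-th term is $\lesssim\sigma_j^{1/7}$, where $\sigma_j=h_0^2\ell(a_j)\Lambda(a_j)^3$.

Over a full interval, $\ell\lambda$ grows by a factor of at least $33/32$. Thus $\sigma_{j+1}\ge\frac{33}{32}\sigma_j$ for $j<n-1$. Minkowski's inequality and a geometric sum finish the proof. ∎

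The proof of Proposition 7 uses two tools.

**Harmonic measure.** Let $D$ be a half-disc or an annular sector, let $w_0\in D$, and let $I$ be a compact segment in the interior of a straight side. Harmonic measure from $w_0$ has a positive continuous density on $I$. Therefore every $g\ge0$ that is harmonic in $D$ and continuous on $\overline D$ satisfies
$$\frac1{|I|}\int_Ig\le C\,g(w_0).\tag{5.2}$$
The constant is invariant under translations and dilations of $(D,I,w_0)$.

**The Cayley transform of one step.** Let $\Sigma=\{h\ne0:-\pi/4\le\arg h\le0\}$.

**Lemma 8.** *Let $A$, $B$ and $H$ be the operators (3.2) at a fixed time. Let $h\in\Sigma$, and let $\kappa_A,\kappa_B$ have modulus in $[1/2,2]$ and argument in $[-\pi/4,0)$. Put*
$$W=e^{-ih\kappa_BB/2}\,e^{-ih\kappa_AA}\,e^{-ih\kappa_BB/2}.$$
*Then $W+1$ has a bounded inverse, and $\mathcal L=\frac2h(W-1)(W+1)^{-1}$ satisfies*
$$\mathcal R(v):=-\operatorname{Re}\langle v,\mathcal Lv\rangle\ge0\quad\text{for all }v.$$
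*If $\arg h=-\pi/8$ and $\psi\in\mathcal D$ has $A\psi,B\psi\in D(H^{1/2})$, then*
$$\big|\langle\psi,\mathcal Lv\rangle+i\kappa_A\langle A\psi,v\rangle+i\kappa_B\langle B\psi,v\rangle\big|\lesssim|h|\big(\|H^{1/2}A\psi\|+\|H^{1/2}B\psi\|\big)\sqrt{\mathcal R(v)}.\tag{5.3}$$

*Proof.* If $\operatorname{Im}\tau<0$, then $|1-e^{-i\tau x}|^2\le C_\tau(1-|e^{-i\tau x}|^2)$ for all $x\ge0$. Applying this to the three factors and telescoping gives
$$\|v-Wv\|^2\le C\big(\|v\|^2-\|Wv\|^2\big).$$
If unit vectors $v_n$ had $(W+1)v_n\to0$, the left side would tend to $4$ and the right side to $0$. So $W+1$ is bounded below. The same argument applies to its adjoint, which proves invertibility.

Define $(S(r),\kappa(r))=(A,\kappa_A)$ for $|r|<1$, and $(S(r),\kappa(r))=(B,\kappa_B)$ for $1<|r|<2$. Solve
$$\Phi'=-\tfrac{ih}2\kappa S\Phi,\qquad\Phi(-2)=2(W+1)^{-1}v,$$
so that $\Phi(2)=W\Phi(-2)$. Since $\operatorname{Im}(h\kappa)<0$, the solution is continuous on $[-2,2]$ and is smooth with values in $D(S)$ on each open piece. The identity $(\|\Phi\|^2)'=\operatorname{Im}(h\kappa)\|S^{1/2}\Phi\|^2$ shows that $S^{1/2}\Phi$ is square integrable.

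For $0\le r\le2$, put
$$\Phi_+(r)=\tfrac12\big(\Phi(r)+\Phi(-r)\big),\qquad\Phi_-(r)=\tfrac1h\big(\Phi(r)-\Phi(-r)\big).$$
Then $\Phi_-(0)=0$, $\Phi_+(2)=v$, $\Phi_-(2)=\mathcal Lv$, and
$$\Phi_-'=-i\kappa S\Phi_+,\qquad\Phi_+'=-\tfrac{ih^2}4\kappa S\Phi_- .$$
Integrating the derivative of $\operatorname{Re}\langle\Phi_+,\Phi_-\rangle$ yields
$$-\mathcal R(v)=\int_0^2\Big(\operatorname{Im}\kappa\,\|S^{1/2}\Phi_+\|^2+\tfrac14\operatorname{Im}(h^2\kappa)\,\|S^{1/2}\Phi_-\|^2\Big)dr .$$
Both imaginary parts are negative, so $\mathcal R\ge0$. If $\arg h=-\pi/8$, then $\arg(h^2\kappa)\in[-\pi/2,-\pi/4]$, and hence
$$|h|^2\int_0^2\|S^{1/2}\Phi_-\|^2\,dr\lesssim\mathcal R(v).\tag{5.4}$$

Let $\Xi(r)=\int_0^r\bar\kappa S\psi$. Integration by parts gives
$$\langle\psi,\mathcal Lv\rangle=-i\int_0^2\langle\Xi',\Phi_+\rangle\,dr=-i\langle\Xi(2),v\rangle+\frac{h^2}4\int_0^2\kappa\,\langle S^{1/2}\Xi,S^{1/2}\Phi_-\rangle\,dr .$$
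Here $\Xi(2)=\bar\kappa_AA\psi+\bar\kappa_BB\psi$. Since $S\le H$, we also have $\|S^{1/2}\Xi\|\lesssim\|H^{1/2}A\psi\|+\|H^{1/2}B\psi\|$. Cauchy–Schwarz and (5.4) give (5.3). ∎

*Proof of Proposition 7.* The integrand is at most $4$, so we may assume that $\rho$ is below a small absolute constant. Set
$$\Gamma=\Lambda/\rho,\qquad\beta=\rho^2/\Lambda,\qquad\eta=\beta/\ell .$$
Using $\ell\Lambda\ge1$, we get
$$\eta\le\rho^2,\qquad\beta\Gamma=\rho,\qquad h_0/\beta\le\rho,\qquad\ell h_0^2/\beta^3=\rho,\qquad\ell h_0^2\Gamma^3=\rho^4.\tag{5.5}$$

*Step 1: energy truncation.* Replace $\phi$ by its normalized spectral projection onto $\{H(a)\le\Gamma\}$. By Markov's inequality, the squared distance between the two vectors is at most $2\rho$. It therefore suffices to treat the new $\phi$.

Put $\psi(t)=U(t,a)\phi$. By Lemma 9 in the appendix, for $|t-a|\le2\ell$,
$$\|A\psi\|+\|B\psi\|\lesssim\Gamma,\qquad\|H^{1/2}A\psi\|+\|H^{1/2}B\psi\|\lesssim\Gamma^{3/2}.\tag{5.6}$$
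Call $Q$ *short* if it is a product of factors $e^{-i\tau A(a)}$ and $e^{-i\tau B(a)}$ with $\operatorname{Im}\tau\le0$ and $\sum|\tau|\lesssim\beta$. Telescoping and the bound $|e^{-i\tau x}-1|\le|\tau|x$ give
$$\|(Q-1)\psi(t)\|+\|(Q^*-1)\psi(t)\|\lesssim\beta\Gamma=\rho\quad\text{for short }Q.\tag{5.7}$$

*Step 2: a small complex dilation of time.* Let $z$ lie in the half-disc $|z-1|\le2\eta$, $\operatorname{Im}z\le0$. For real $t$ with $|t-a|\le\ell$, define
$$A_z(t)=zA\big(a+z(t-a)\big)=\kappa_A(t)A(t),\qquad B_z(t)=zB\big(a+z(t-a)\big)=\kappa_B(t)B(t).$$
By (3.3), $|\arg\lambda(a+z(t-a))|\le|\operatorname{Im}z|/8$, while $\arg z\le-\frac23|\operatorname{Im}z|$. Both scalars therefore satisfy
$$|\kappa-1|\lesssim\eta,\qquad\arg\kappa\le-\tfrac12|\operatorname{Im}z|.\tag{5.8}$$

Let $\Pi_h^z$ be the product $\Pi_h$ with $A_z,B_z$ in place of $A,B$. It is a contraction. Hence
$$g(z,h)=1-\operatorname{Re}\langle\psi(b),\Pi_h^z\phi\rangle$$
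is nonnegative, harmonic in $z$, and continuous on the closed half-disc.

For real $z\in[1,1+\eta]$ and $0<h\le h_0$, the product $\Pi_h^z$ equals $\Pi_{zh}$ followed by steps whose times lie in $(b,b+\beta]$. These extra steps form a short product, so (5.7) gives
$$\|\Pi_{zh}\phi-\psi(b)\|^2\lesssim g(z,h)+\rho .$$
Integrate over $h\in[h_0/4,h_0]$, a range in which $zh$ covers $[h_0/2,h_0]$. Then average over $z\in[1,1+\eta]$ and apply (5.2) at $\zeta=1-i\eta$. We obtain
$$\frac1{h_0}\int_{h_0/2}^{h_0}\|\Pi_h\phi-\psi(b)\|^2\,dh\lesssim\rho+\frac1{h_0}\int_{h_0/4}^{h_0}g(\zeta,h)\,dh.\tag{5.9}$$

*Step 3: passage to a differential equation.* For $h\in\Sigma$ and $t\in[a-2\beta,b]$, put
$$W(t)=e^{-ihB_\zeta(t)/2}e^{-ihA_\zeta(t)}e^{-ihB_\zeta(t)/2},\qquad\mathcal L_h(t)=\tfrac2h\big(W(t)-1\big)\big(W(t)+1\big)^{-1}.$$
Lemma 8 applies by (5.8). Fix a smooth $\chi\ge0$ supported in $[a-2\beta,a-\beta]$, with $\int\chi=1$ and $|\chi^{(j)}|\lesssim\beta^{-j-1}$ for $j\le3$. Let $v_h$ solve
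$$v_h'=\mathcal L_hv_h+\chi\phi,\qquad v_h(a-2\beta)=0.\tag{5.10}$$
The generator is bounded and dissipative, jointly norm continuous in $(h,t)$, and holomorphic in $h$. Thus $\|v_h\|\le1$, and $v_h(b)$ is continuous on $\Sigma$ and holomorphic in its interior. We claim that
$$\big|\langle\psi(b),\Pi_h^\zeta\phi-v_h(b)\rangle\big|\lesssim\rho\qquad\text{for real }h\in[h_0/4,h_0].\tag{5.11}$$

Fix such an $h$. For $t\le b$ define
$$u(t)=h\sum_{m\ge0}\chi(t-mh)\,Q_m(t)\phi,\qquad Q_m(t)=W(t)W(t-h)\cdots W\big(t-(m-1)h\big),$$
with $Q_0=1$. At most $1+\beta/h$ terms contribute, and they involve only times in $[a-2\beta,b]$.

By (3.3), a complex shift of $t$ of modulus at most $\beta$ changes the argument of each coefficient in $Q_m(t)$ by at most $\eta/4$. By (5.8), $Q_m$ therefore extends to this disc as a holomorphic family of contractions. Cauchy's estimates give $\|Q_m^{(j)}\|\lesssim\beta^{-j}$ uniformly in $m$, and so
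$$\|u^{(j)}(t)\|\lesssim\beta^{-j}\qquad(0\le j\le3).\tag{5.12}$$

By construction, $u(t)=W(t)u(t-h)+h\chi(t)\phi$. Put
$$y(t)=\tfrac12\big(W(t)+1\big)u(t-h)=\tfrac12\big(u(t)+u(t-h)\big)-\tfrac h2\chi(t)\phi .$$
Then $\mathcal L_hy+\chi\phi=(u(t)-u(t-h))/h$, and therefore
$$y'-\mathcal L_hy-\chi\phi=\frac{u'(t)+u'(t-h)}2-\frac{u(t)-u(t-h)}h-\frac h2\chi'\phi .$$
The first two terms are the error of the trapezoidal rule for $u'$. By (5.12) and (5.5), the norm of the right side has integral $\lesssim\ell h^2\beta^{-3}+h/\beta\lesssim\rho$. Since $y(a-2\beta)=0$, dissipativity gives $\|y(b)-v_h(b)\|\lesssim\rho$.

Let $t_n$ be the last grid point not exceeding $b$, and recall that $t_0=a-\theta h$. By (5.12), $\|y(b)-u(t_n)\|\lesssim\rho$. Also $u(t_n)=W(t_n)\cdots W(t_1)u(t_0)$. In the sum defining $u(t_0)$, the weights add up to $1+O(h/\beta)$ and every $Q_m$ is short. Hence $\|u(t_0)-\phi\|\lesssim\rho$, and
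$$\|v_h(b)-W(t_n)\cdots W(t_1)\phi\|\lesssim\rho.\tag{5.13}$$
This proves (5.11) if $n=0$.

If $n\ge1$, let $Z_m=e^{-ihB_\zeta(t_m)/2}$. Merging adjacent potential factors gives
$$W(t_n)\cdots W(t_1)Z_1=Z_n\Pi',$$
where $\Pi'$ is $\Pi_h^\zeta$ with each $B_\zeta(t_m)$, $m\ge2$, replaced by
$$\tfrac12\big(B_\zeta(t_m)+B_\zeta(t_{m-1})\big)=(1+\xi_m)B_\zeta(t_m),\qquad|\xi_m|\le h/\ell .$$
Replace every $\xi_m$ by $w\xi_m$. For complex $|w|\le\beta/(8h)$ we have $|w\xi_m|\le\eta/8$, so by (5.8) the product remains a contraction, holomorphic in $w$. The Schwarz lemma gives $\|\Pi'-\Pi_h^\zeta\|\le16h/\beta\lesssim\rho$. Since $Z_1$ and $Z_n$ are short, (5.7) and (5.13) prove (5.11).

*Step 4: rotation of the step size.* The function
$$\tilde g(h)=1-\operatorname{Re}\langle\psi(b),v_h(b)\rangle$$
is nonnegative and continuous on $\Sigma$, and harmonic in its interior. Apply (5.2) on $\Sigma\cap\{h_0/8\le|h|\le2h_0\}$ at the point $h_*=h_0e^{-i\pi/8}$. Together with (5.11), this shows that the right side of (5.9) is $\lesssim\rho+\tilde g(h_*)$.

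It remains to bound $\tilde g(h_*)$. Write $v=v_{h_*}$ and $\mathcal R=-\operatorname{Re}\langle v,\mathcal L_{h_*}v\rangle$. Since $\frac12(\|v\|^2)'\le-\mathcal R+\chi$, we have $\int\mathcal R\,dt\le1$. Furthermore,
$$\langle\psi,v\rangle'=\chi\langle\psi,\phi\rangle+i\langle H\psi,v\rangle+\langle\psi,\mathcal L_{h_*}v\rangle .$$
On the support of $\chi$ we have $\|\psi-\phi\|\lesssim\beta\Gamma$, so the first term integrates to $1+O(\rho)$. By (5.3), (5.6) and (5.8), the sum of the other two terms has modulus $\lesssim\eta\Gamma+h_0\Gamma^{3/2}\sqrt{\mathcal R}$. Integrating over $[a-2\beta,b]$ and using (5.5), we conclude that
$$\tilde g(h_*)\lesssim\rho+\eta\ell\Gamma+h_0\Gamma^{3/2}\sqrt\ell\lesssim\rho.\qquad∎$$

### 5.3 Discussion and limitations

**Probability and expectation.** The experiments in [1] concern the expected gap of one run on a prescribed grid. Theorem 4 does not settle that form of the prediction: it permits exceptional grids, and rare outcomes with a large gap. Repetition gives a bound in expectation. In Corollary 5 we have $f(0)-f^*\le\bar GR$. So the best point among the origin and $\lceil\log_3(\bar GR/\epsilon)\rceil$ independent outputs has expected gap at most $2\epsilon$.

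**Finite registers.** The query count in Corollary 5 survives spatial discretization. Let $\mathcal P$ project onto functions that vanish outside $[-D,D]^d$ and are constant on the cubes of side $s$ tiling it. The Poincaré inequality gives
$$\|\phi-\mathcal P\phi\|\le s\|\nabla\phi\|+\|x\phi\|/D .$$
A factor $e^{-i\tau V}$ increases $\|\nabla\phi\|$ by at most $\tau(\bar G+L\|x\phi\|)$. A factor $e^{i\tau\Delta/2}$ increases $\|x\phi\|$ by at most $\tau\|\nabla\phi\|$. Both norms are thus bounded along the run in terms of known parameters.

We may therefore evaluate $f$ at cube centres, and replace each kinetic factor $Z$ by a unitary dilation of $\mathcal PZ\mathcal P$, which needs no queries. Taking $D$ large and then $s$ small makes the added error arbitrarily small, uniformly in $f$. Unlike [3], we do not estimate gate counts or tolerance to oracle noise.

**Comparison with other algorithms.** In fixed dimension, our exponents $3/2$ and $3/4$ are smaller than the subgradient exponents $2$ and $1$. For the strongly convex case, [1] anticipated no gain in $\epsilon$.

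For $\epsilon\ll1/d$, our convex bound also lies below the bound $\widetilde\Omega(d\epsilon^{-2})$ derived in [3] from a no-fast-forwarding assumption. That conditional barrier therefore does not apply to constant-accuracy simulation of the low-energy trajectory used here.

The factor $d^{3/2}$ keeps Corollary 5 consistent with [12]. Our bounds improve what is known about QHD, but not the best query bounds for convex optimization by arbitrary algorithms [9, 10, 11].

## 6 Conclusion

We determined the sharp exponent of QHD-SC and showed that discrete-time QHD with a generic constant step retains the accelerated continuous-time rates on non-smooth objectives. Three questions remain. Do the same exponents hold on every grid, or for the expected gap of a single run? Can convexity, which Theorem 6 does not use, allow larger steps? Can the factor $d^{3/2}$ be reduced?

## Appendix A. Regularity of the Schrödinger equation

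We use two standard results.

- If $V\ge0$ is locally square integrable, then $-\Delta+V$ is essentially self-adjoint on $C_c^\infty(\mathbb R^d)$ [22, Theorem X.28].
- Suppose that self-adjoint operators $H(t)\ge0$ have a common domain $\mathcal D$, and that $H(t)(H(s)+1)^{-1}$ is $C^1$ in $t$ in operator norm. Then they generate a unitary propagator, which is the strong limit of the propagators with piecewise frozen coefficients. Solutions starting in $\mathcal D$ are $C^1$ in $L^2$ and continuous in $\mathcal D$. See [23] and [22, Theorem X.70].

**Lemma 9.** *Under (3.1), each $H(t)$ has domain $\mathcal D$. Let $\ell=\ell(a)$, let $\Lambda>0$ satisfy $\Lambda\ge\max\{(G^2\lambda(a))^{1/3},\sqrt L\}$, and put $N(t)=H(t)+\Lambda$. For $|t-a|\le2\ell$, and whenever the right sides are finite,*
$$\|A\phi\|+\|B\phi\|\lesssim\|N\phi\|,\tag{A.1}$$
$$\|N^{1/2}A\phi\|+\|N^{1/2}B\phi\|\lesssim\|N^{3/2}\phi\|,\tag{A.2}$$
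$$\|N(t)^rU(t,a)\phi\|\lesssim\|N(a)^r\phi\|\qquad\text{for }r\in\{1,3/2\}.\tag{A.3}$$

*Proof.* By (3.3), $G^2\lambda(t)\lesssim\Lambda^3$. Take $\phi\in C_c^\infty$, or $\phi\in D(\Delta)$ on the box. Since $|\nabla V|\le G+\sqrt{LV}$,
$$2\operatorname{Re}\langle A\phi,B\phi\rangle=\int V|\nabla\phi|^2+\operatorname{Re}\int\phi\,\nabla\overline\phi\cdot\nabla V\ge-G\|\nabla\phi\|\|\phi\|-\tfrac L4\|\phi\|^2 .$$
Now $G\|\nabla\phi\|\le\sqrt{2G^2\lambda}\,\|H^{1/2}\phi\|\lesssim\Lambda^{3/2}\|N^{1/2}\phi\|$ and $L\le\Lambda^2$. Both negative terms are therefore $\lesssim\|N\phi\|^2$ in modulus. Expanding $\|H\phi\|^2$ proves (A.1). Taking closures gives $D(H)=\mathcal D$, and hence the existence of the propagator.

For (A.2), let $\phi\in D(N^{3/2})$ and $B_n=\min\{B,n\}$, which is a bounded Lipschitz function. The product rule gives
$$\|H^{1/2}B_n\phi\|^2=\operatorname{Re}\langle B_n^2\phi,H\phi\rangle+\frac1{2\lambda}\big\||\nabla B_n|\phi\big\|^2 .$$
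Since $B_n\le H$ as forms, the first term is at most
$$\|B_n^{3/2}\phi\|\,\|B_n^{1/2}H\phi\|\le\|H^{1/2}B_n\phi\|\,\|H^{3/2}\phi\| .$$
By (3.1), the second term is at most $\frac12\langle\phi,(G^2\lambda+LB)\phi\rangle\lesssim\|N^{3/2}\phi\|^2$. Thus $\|H^{1/2}B_n\phi\|\lesssim\|N^{3/2}\phi\|$ uniformly in $n$.

Since $B_n\phi\to B\phi$ in $L^2$, lower semicontinuity gives the same bound for $H^{1/2}B\phi$. Combining it with (A.1) and $A=H-B$ proves (A.2).

For (A.3), take $t,t'$ in the interval and put $\varepsilon=|t-t'|/\ell$. By (3.3), $N(t')\le(1+C\varepsilon)N(t)$ as forms, and
$$N(t')-N(t)=c_1A(t)+c_2B(t),\qquad|c_1|+|c_2|\lesssim\varepsilon .$$
Writing $N(t')^r=N(t')^{r-1}N(t')$ and using (A.1) or (A.2), we get
$$\|N(t')^r\phi\|\le(1+C'\varepsilon)\|N(t)^r\phi\|$$
with an absolute constant $C'$. The frozen evolution $e^{-isH(t)}$ preserves $\|N(t)^r\phi\|$. So the piecewise frozen propagators satisfy (A.3) with constant $e^{2C'}$, in either direction of time. Strong convergence and lower semicontinuity give (A.3) for $U$. ∎
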